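# The memory cost of noise in adaptive single-copy stabilizer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive single-copy stabilizer learner of Bittel, Eisert, Gong, Mele and Schatzki slows from linear to exponential time at a constant depolarizing strength, as Schubr showed. We prove that such a transition is unavoidable for single-copy Clifford learners with comparable memory. Let the local dimension $p$ be an odd prime, and let $c$ be the retained pure-state weight. Any learner measuring $n$-qudit copies one at a time, in adaptively chosen Clifford frames, needs $\Omega_p(n^2/c)$ bits of classical memory or $2^{\Omega_p(cn)}$ copies. This holds even for distinguishing the input from the maximally mixed state. Computation is unrestricted, and no hardness assumption is used. The memory bound is optimal up to a constant factor. For qubits we prove the same result, with $c^2$ in place of $c$, for all learners that use differences of outcomes, as the original update does. Measurements on two or three copies need only $O_p(n^2)$ bits and polynomially many copies at every fixed $c>0$. Joint measurements therefore have an exponential advantage at constant noise and equal classical memory.

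**Keywords.** stabilizer learning; depolarizing noise; memory–sample tradeoffs; branching programs; adaptive measurements.

## 1 Introduction

Bittel et al. [1] showed that a stabilizer state can be learned from linearly many copies without measuring two of them together. Their learner holds one Clifford frame and modifies it after each pair of outcomes. Schubr [2] solved this process under global depolarization. Its cost becomes exponential when the retained weight $c$ falls below $\sqrt{p/(p+1)}$. That analysis concerns one update, and leaves open whether a better rule could tolerate every constant noise level.

We show that changing the rule is not enough: the memory must grow with the noise. A learner may hold many frames, reuse old outcomes and compute without limit. If its memory is a fixed multiple of $n^2$, there is still a constant noise level at which it needs exponentially many copies.

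This does not follow directly from the hardness of learning parity with noise. Above its threshold, the update in [1] also meets noisy parity instances, and it succeeds without solving them. Its frame approaches the target before the learner can name a single stabilizer. A lower bound has to exclude this unobserved progress too.

The proof maintains three properties together. No individual Pauli is likely to stabilize the target, given the memory. No target has a very large likelihood ratio. No chosen frame exposes many stabilizers. The first property is derived from the other two, and then used to propagate them.

### 1.1 Relationship to earlier work

The closest result is the failure theorem in [2]. We know of no earlier superpolynomial lower bound on this noise family for general adaptive frame choices. With unlimited memory and computation, polynomially many single copies suffice, so some resource restriction is necessary. Arunachalam and Schatzki [3] restrict quantum memory for noiseless stabilizer problems. Cho and Kim [4] prove single-copy bounds exponential in the stabilizer nullity. Stabilizer bootstrapping [5] learns qubit states efficiently at every constant fidelity, using joint measurements.

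Quadratic memory lower bounds for learning originate with Raz [6]. Garg, Kothari, Liu and Raz [7] proved an $\Omega(n^2/\varepsilon)$ bound for parities with bias $\varepsilon$; see also [8]. The relation between noisy parities and noisy subspaces is discussed in [9]. In these problems the learner does not choose the distribution of its next sample.

Several of our tools are borrowed. Section 3 builds on Raz's simulation by subspaces and his counting argument [6]. Our heavy steps resemble the high-probability edges of Garg, Raz and Tal [10]. The partition in Section 4 is a subspace version of the dense decompositions in [11]. Section 5 uses a theorem of Evra, Kindler and Lifshitz [12], which extends [13].

### 1.2 The model and main conclusions

Fix a prime $p$ and $0<c\le1$. The input consists of copies of

$$\rho=c|s\rangle\langle s|+(1-c)\frac{I}{p^n},\tag{1}$$

where $|s\rangle$ is an $n$-qudit stabilizer state with unsigned label space $L$.

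A *Clifford learner* with $m$ bits has at most $2^m$ memory states between rounds. In each round it applies a Clifford unitary to one fresh copy, measures in the computational basis, and updates its memory. The unitary and the update rule may depend arbitrarily on the current memory state, the round number and a free random string. Its output is determined by its final state and that string.

A *difference learner* instead measures two copies separately in the chosen frame and receives the difference of the outcomes. The frame update of [1] is of this type.

**Theorem 1.1 (Memory–copy tradeoff).** *For every prime $p$ there is $\alpha>0$ such that the following holds for fixed $c$ and all sufficiently large $n$. Let the target be drawn as in Section 2.*

*(i) Let $p$ be odd. If a Clifford learner uses at most $\alpha n^2/c$ bits and $p^{\alpha cn}$ rounds, then its final memory distributions on $\rho$ and on $I/p^n$ are within $p^{-\alpha cn}$ in total variation.*

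*(ii) For every $p$, the same holds for difference learners with $c$ replaced by $c^2$.*

*In both cases the probability of outputting $L$ is exponentially small in $n$.*

Proposition 7.1 shows that both memory bounds are optimal up to factors depending only on $p$. Give every learner $bn^2$ bits, where $b$ is any constant large enough to hold a few frames. Then the costs are as follows.

| Learner | Retained weight | Copies |
|---|---|---|
| Update of [1], validating each candidate | $c^2>p/(p+1)$ | Polynomial [1, 2] |
| Every Clifford learner, $p$ odd | $c\le\alpha/b$ | $2^{\Omega(n)}$ |
| Every difference learner | $c^2\le\alpha/b$ | $2^{\Omega(n)}$ |
| Joint measurements on at most three copies | Any fixed $c>0$ | $O_{p,c}(n^2)$ |

## 2 Stabilizer geometry and the query model

### 2.1 Coset queries

Put $d=p^n$, $V=\mathbb F_p^{2n}$ and $\chi(t)=e^{2\pi it/p}$. Orthogonality refers to the form $[(a,b),(a',b')]=a\cdot b'-b\cdot a'$. A *frame* is a subspace $M=M^\perp$. A Clifford measurement jointly measures the Paulis $W_q$ with labels $q$ in a frame. For a subspace $K$, define

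$$\zeta_K(y)=1+c\sum_{0\ne q\in K}\chi([y,q]),\qquad 0\le\zeta_K\le|K|.$$

A *coset query of weight $c$* at $M$ returns $y+M$. With probability $c$ the query is *clean* and $y$ is uniform on $L$. Otherwise $y$ is uniform on $V$. Since $L+M=(M\cap L)^\perp$, the answer has density $\zeta_{M\cap L}$ relative to uniform.

**Lemma 2.1.** *For odd $p$ and every frame $L$, there is a stabilizer state with label space $L$ for which each Clifford measurement of (1) is a coset query of weight $c$. For every $p$ and every target, an outcome difference is a coset query of weight $c^2$.*

*Proof.* For odd $p$, take $W_{(a,b)}=\chi(a\cdot b/2)X(a)Z(b)$. Then $q\mapsto W_q$ is a homomorphism on every frame. Let $|s\rangle$ be fixed by all $W_q$ with $q\in L$. An outcome is a character $q\mapsto\chi([y,q])$ of $M$. At $q\ne0$ its expectation is $\operatorname{tr}(\rho W_q)=c\,\mathbf 1[q\in L]$. Fourier inversion gives the first claim.

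For any $p$, the ratio of the eigenvalues from two copies is a character of $M$. Its expectation at $q\neq0$ is $|\operatorname{tr}(\rho W_q)|^2=c^2\mathbf 1[q\in L]$. □

It therefore suffices to treat coset queries of weight $c$. We fix the learner's random string. Write $v_t$ for its state after $t$ queries and $M_t$ for the frame it then chooses. Let $\pi$ denote the *null law*, in which all points $y$ are uniform on $V$.

### 2.2 The random target

Let $Y$ be a uniform $n\times n$ matrix, put $A=Y+Y^{\mathsf T}$, and take $L=\{(a,Aa):a\in\mathbb F_p^n\}$. For odd $p$ use the state in Lemma 2.1, and put $\kappa=1$ and $\omega\equiv1$. For $p=2$ use any signs, and put $\kappa=2$ and $\omega(a,b)=1+(-1)^{a\cdot b}$.

Call $K$ *admissible* if $\mathbb P(K\subseteq L)>0$. Equivalently, $K$ is isotropic, projects injectively to the first $n$ coordinates, and lies in the support of $\omega$. The matrix $A$ is uniform symmetric, or uniform alternating when $p=2$. Counting its prescribed entries gives, for admissible $K$ of dimension $j$,

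$$\mathbb P(K\subseteq L)=\lambda_j:=\kappa^jp^{j(j-1)/2}d^{-j}.\tag{2}$$

We use the parameters

$$z=\lceil n/10^6\rceil,\quad Z=p^z,\quad m=\alpha n^2/c,\quad T=\lceil p^{\alpha cn}\rceil+1,\quad\eta=T^{-10},$$

$$k=10p^4\min(\alpha,c)\,n,\qquad N=\lceil40m/n\rceil+20.$$

Since $cN\le40\alpha n+21$, we can choose $\alpha\le 1$, depending only on $p$, so that for large $n$

$$T^{12}\le Z,\qquad p^k\le Z,\qquad kN\le z^2/8,\qquad10ecN\le p^{-20}z.\tag{3}$$

We pad the learner to length $T$. It has at most $p^m$ states at each time. Implied constants in Sections 2–6 depend only on $p$.

### 2.3 Rare steps

**Lemma 2.2.** *Let $u$ be a random variable with at most $p^{m'}$ values. For each value $u_0$ and $i\le T$, let $B_i(u_0)$ be an event determined by time $i$, with conditional probability at most $\delta$ given the earlier history. Then the probability that at least $r$ of the events $B_i(u)$ occur is at most $p^{m'}(T\delta)^r$.*

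*Proof.* Take a union bound over $u_0$ and the $r$ times. □

For a state $u$ at time $t$, let $h_i(v)=\pi(v_t=u\mid v_i=v)$. Call step $i$ *heavy for $u$* if $h_i(v_i)>d^{1/10}h_{i-1}(v_{i-1})$, and *light* otherwise. Conditioning the null process on $v_t=u$ gives the next point the density $h_i/h_{i-1}$.

By Markov's inequality, heavy answers have uniform measure at most $d^{-1/10}$. Suppose a program has at most $p^{2m}$ states per time, and count only steps whose answer density is at most $Z$. Lemma 2.2 gives

$$\mathbb P(\text{at least $N$ such steps are heavy for }v_t)\le p^{2m}(TZd^{-1/10})^N\le1/d.\tag{4}$$

## 3 A moving hidden subspace

We first study a classical process. A program with at most $p^{2m}$ states per time reads full points $y_1,\dots,y_T\in V$. Its states are $o_t$, and $\pi$ is again its null law.

The points depend on hidden subspaces $R_0=0,R_1,\dots$, of dimension at most $z$. Step $t$ is clean with probability $c$, independently of the past. The point $y_t$ is uniform on $R_{t-1}^\perp$ if the step is clean, and on $V$ otherwise. A run may be *killed*, that is, discarded without renormalization. The space $R_t$ may be chosen in any way satisfying

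$$\mathbb P(\text{alive at }t,\ K\subseteq R_t\mid\text{history through }y_t)\le(Z^5/d)^{\dim K-\dim(K\cap R_{t-1})}\tag{5}$$

for all $K$ of dimension at most $z$. Thus new directions are unpredictable, while old ones may be removed adversarially.

**Theorem 3.1 (Hidden directions stay unpredictable).** *After additional killing of total probability at most $5T/Z$, for all $t$ and $j\le z$,*

$$\sum_o\sum_{\dim K=j}\frac{\mathbb P(\text{alive},\ o_t=o,\ K\subseteq R_t)^2}{\pi(o_t=o)}\le2(Z^{12}/d)^j.\tag{6}$$

*Proof.* We construct a small record of the equations that the program retains, and then control a quadratic potential.

*Dated subspaces.* A dated subspace is a subspace together with a chain of subspaces indexed by $0,\dots,T$. Write $F\preceq E$ if $F\subseteq E$ and the chain of $F$ is obtained by intersection. A basis is *adapted* if each member of the chain is spanned by part of it. An adapted basis of $F\preceq E$ extends to one of $E$, by extending bases in the successive quotients.

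Each adapted basis vector has a date in $\{1,\dots,T\}$, at which it enters or leaves the chain. A space of dimension $j\le z$ therefore has at most $(TZ)^j\le Z^{2j}$ increasing chains.

Give $R_t$ the increasing chain $R_\tau\cap\dots\cap R_t$, for $\tau\le t$, constant afterwards. The record $E$ will have a decreasing chain $E=E^0\supseteq E^1\supseteq\cdots$, where $E^\tau$ lies in the span of the clean points after time $\tau$.

*The record.* Start with $E_0=0$. At a clean step $t$, kill the run if $y_t\in E_{t-1}$. Otherwise form $E_t^+$ by adjoining $y_t$ to every $E_{t-1}^\tau$ with $\tau<t$. At other steps put $E_t^+=E_{t-1}$.

For each state $o$, partition the null distribution of $E_t^+$ on $\{o_t=o\}$ greedily. Choose a dated space $F$ of maximal dimension such that a fraction at least $d^{-3\dim F/2}$ of the remaining mass has $F\preceq E_t^+$. Remove this mass as the *piece* $(o,F)$, and set $E_t=F$ on it. Continue while the remaining mass exceeds $Z^{-2}\pi(o_t=o)$. Kill the unassigned runs and those with $\dim F=z$. The actual process uses the same rules.

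By maximality, if $F\preceq F'$ and $\dim F'=\dim F+i$, then

$$\pi(F'\preceq E_t^+\mid\text{piece }(o,F))\le d^{-3i/2}.\tag{7}$$

Each state has at most $Z^2d^{3z/2}$ pieces of dimension $z$.

We bound the null probability of reaching one of these pieces at time $t$. Under $\pi$, cleanliness is independent of the points. By (3) and (4), the probability of at least $z/10$ clean steps that are heavy for $o_t$ is at most

$$1/d+(10ecN/z)^{z/10}\le1/d+Z^{-2}.$$

Now fix $(o,F)$ with $\dim F=z$. The dimension of $E_i\cap F$ can rise by at most one per step, and only at a clean step with $y_i\in E_{i-1}+F$. Outside the preceding event, reaching $F$ requires at least $9z/10$ such steps to be light. Conditional on $o_t=o$ and the past, each has probability at most $Z^2d^{-19/10}$. Summing over pieces and times gives

$$Z^2d^{3z/2}(TZ^2d^{-19/10})^{9z/10}\le1/d.$$

Hence unassigned or oversized records have null probability at most $3Z^{-2}$ at each time.

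*The potential.* For $K$ with an increasing chain, choose an adapted basis $q_a$ with dates $\tau_a$. Put

$$I(E,K)=\prod_a|E^{\tau_a}|\,\mathbf 1[q_a\perp E^{\tau_a}].$$

This does not depend on the adapted basis. It is positive whenever $E=E_t$ and $K\preceq R_t$ in an actual run. Let $\nu_t(o,E,K)$ be the probability of being alive with $o_t=o$, $E_t=E$ and $K\preceq R_t$. Let $\pi_t(o,E)$ be the null mass of $(o,E)$. With $\Lambda=d/Z^9$ and $0/0=0$, define

$$\Psi_t=\sum_{o,E,K}\Lambda^{\dim K}\frac{\nu_t(o,E,K)^2}{\pi_t(o,E)I(E,K)}.$$

Then $\Psi_0\le1$. Killing cannot increase it, and we merge terms using

$$\frac{(\sum a_i)^2}{\sum b_i}\le\sum\frac{a_i^2}{b_i}.\tag{8}$$

We divide step $t$ into three parts.

*(a) Reading a point.* Temporarily keep the old $(o,E)$, the cleanliness of the step and $y_t$ as the state. Fix $(o,E,K)$. For $q\in V/K$, let $\nu(q)$ be the part of $\nu_{t-1}(o,E,K)$ on which $q\in R_{t-1}$. At a clean step, the mass has the following density in $y$:

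$$|K|\,\mathbf 1[y\perp K]\sum_{q\in V/K}\nu(q)\chi([y,q]).$$

Meanwhile $I$ is multiplied by $|K|\mathbf 1[y\perp K]$. By Parseval on $K^\perp$, the numerator $\nu(0)^2$ is replaced by at most $\nu(0)^2+c\sum_{q\ne0}\nu(q)^2$.

For $q\ne0$, the mass $\nu(q)$ is a sum of at most $TZ\le Z^2$ terms $\nu_{t-1}(o,E,K')$, over chains on $K'=K+\langle q\rangle$ extending that of $K$. Each $K'$ arises from at most $Z$ pairs $(K,q)$, and $I(E,K')\le ZI(E,K)$. Cauchy–Schwarz bounds the growth factor by $1+Z^4/\Lambda\le1+Z^{-3}$.

*(b) Moving the hidden space.* For $K\preceq R_t$, let $K_0$ be the part of its chain at time $t-1$. Then $K_0=K\cap R_{t-1}$, $K_0\preceq R_{t-1}$ and $I(E_t^+,K)=I(E_t^+,K_0)$.

Fix $K_0$ and $i=\dim K-\dim K_0$. By (5), each such $K$ has at most $(Z^5/d)^i$ times the mass of $K_0$. Their total mass is at most $Z^i$ times that mass, because $|R_t|\le Z$. The growth factor is therefore at most

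$$\sum_{i\ge0}(\Lambda Z^6/d)^i\le1+2Z^{-3}.$$

Use (8) to merge into states $(o_t,E_t^+)$, and call the resulting potential $\Psi_t^+$.

*(c) Shrinking the record.* Fix a piece $(o,F)$. For each $E^+$ in it, extend an adapted basis to obtain a complement $C$ with $(E^+)^\tau=F^\tau\oplus C^\tau$. Then

$$I(E^+,K)=I(F,K)I(C,K),\qquad I(C,K)=\sum_{e_a\in C^{\tau_a}}\chi\Big(\sum_a[e_a,q_a]\Big).$$

Choose an ordered adapted basis for every subspace of $C$. Let $P_\sigma(f)$ be the null probability, within the piece, that $f=(f_1,\dots,f_i)$ is one of these bases and has dates $\sigma$. By (7), $P_\sigma(f)\le d^{-3i/2}$. Also $\sum_fP_\sigma(f)\le Z^i$. For $r\in V^i$, set

$$\Theta_\sigma(r)=\sum_fP_\sigma(f)\chi\Big(\sum_b[f_b,r_b]\Big).$$

Parseval gives $\sum_r|\Theta_\sigma(r)|^2\le(Z\sqrt d)^i$.

Group the tuples $(e_a)$ by their span, writing $e_a=\sum_bG_{ba}f_b$. Averaging over the piece gives

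$$\mathbb E\,I(C,K)=1+\sum_{i\ge1}\sum_\sigma\sum_G\Theta_\sigma(Gq).\tag{9}$$

Here $G$ ranges over the rank-$i$ matrices with $G_{ba}=0$ whenever $\sigma_b\le\tau_a$. There are at most $Z^{2i}$ pairs $(\sigma,G)$, and $Gq$ is an independent tuple in $K$.

Call $r\in V^i$ *bad* if $|\Theta_\sigma(r)|>Z^{-5i}$ for some $\sigma$. Kill the run if $R_t$ contains an independent bad tuple. For every surviving $K\preceq R_t$, (9) is at most $1+2Z^{-3}$. Merging the piece by (8) now gives $\Psi_t\le(1+2Z^{-3})\Psi_t^+$.

Since $T\le Z$, all these potentials are at most $2$.

*The killed mass.* There are at most $(Z^{12}\sqrt d)^i$ bad $i$-tuples for each piece. They span at most $(Z^{14}\sqrt d)^i$ dated $i$-spaces, each with $I\le Z^i$. By Cauchy–Schwarz against $\Psi_t^+$, part (c) kills mass at most

$$\sum_{i\ge1}\big[2\Lambda^{-i}(Z^{15}\sqrt d)^i\big]^{1/2}\le1/Z.$$

The $K=0$ terms similarly bound the actual mass of unassigned or oversized records by $(2\cdot3Z^{-2})^{1/2}$. A clean point lies in $E_{t-1}$ with probability at most $Z^2/d^2$. The total is at most $5/Z$ per step.

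Finally, for an undated $j$-space, the denominators of $\Psi_t$ summed over records and chains are at most $Z^{3j}\pi(o_t=o)$. Equation (8) gives (6). □

## 4 Posterior and likelihood bounds

Return to the learner, with a fixed random target. Consider the following conditions at time $t$:

$$|M_t\cap L|\le p^k,\tag{10}$$

$$\mathbb P(v_t\mid v_i,L)\le p^{z^2/4}\,\pi(v_t\mid v_i)\quad\text{for all }i<t.\tag{11}$$

The probabilities in (11) belong to the unkilled process and are evaluated at the realized states. Let $\mathcal G_t$ be the event that both conditions hold at all times up to $t$.

For a function $g$ of the target and admissible $K$, write $g(K)=\mathbb E[g\mid K\subseteq L]$. Call $g$ *flat* if

$$0\le g\le p^{z^2/2}\quad\text{and}\quad g(K)\le Z^{75}\ \text{ for }\dim K\le6.$$

Any smaller nonnegative function is also flat. The *density* of a killed process at an observation $o$ is the function $L\mapsto\mathbb P(o,\text{alive}\mid L)/\pi(o)$.

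**Proposition 4.1 (Flat posteriors).** *Let $0\le i\le t\le T$. A randomized rule depending on $(v_i,v_t,L)$ kills at most $\eta$ of the mass of $\mathcal G_t$ and leaves a flat density at every value of $(v_i,v_t)$.*

*Proof.* Use the program $o_j=(v_{\min(i,j)},v_j)$. Call $(o_j,L)$ *regular* if (10) holds at time $j$ and $\mathbb P(o_j\mid L)\le p^{z^2/2}\pi(o_j)$. On $\mathcal G_t$, all these pairs are regular up to time $t$, by (11) and the Markov property given $L$.

Define measures $\mu_j(o,L)$ recursively. Advance one step and kill the irregular pairs. For each $o$, choose an admissible $R$ of maximal dimension such that a fraction at least $Z^{\dim R}\lambda_{\dim R}$ of the remaining mass has $R\subseteq L$. Set this mass aside as the piece $(o,R)$. Continue while the remaining mass exceeds $\pi(o)/Z$, and kill the remainder.

Regularity gives $Z^{\dim R-1}\le p^{z^2/2}$, so $\dim R\le z$. At time zero there is one piece, with $R=0$, because $\mathbb E|M_0\cap L|\le3$ and most targets are regular. Maximality and (2) give, for $\dim K\le z$,

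$$\mu_j(K\subseteq L\mid o,R)\le(Z^3/d)^{\dim K-\dim(K\cap R)}.\tag{12}$$

The masses of the pieces evolve by a Markov kernel: draw $L$ from the current piece, answer the query, and find the next piece. In frame $M$, its answer density is $\bar\zeta=\mathbb E[\zeta_{M\cap L}\mid o,R]$. Parseval and (12) give

$$\mathbb E_y|\bar\zeta-\zeta_{M\cap R}|\le Z^3/\sqrt d.$$

Modify this kernel as follows. Draw $y$ from $R$ as in Section 3, so that $y+M$ has density $\zeta_{M\cap R}$. Kill the run if $\zeta_{M\cap R}(y)<1/Z$. Otherwise keep it with probability $\min(1,\bar\zeta/\zeta_{M\cap R})$. Then draw $L$ from the piece conditioned on the answer $y+M$, and continue as before.

The modified kernel is dominated by the original and loses at most $2/Z$ per step. Given $y$, the mass it assigns to $L$ is at most $Z^2$ times its probability in the piece, by (10). The next space is contained in $L$, so (12) implies (5). Apply Theorem 3.1.

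At time $t$, also kill $(o,R)$ if some $K\subseteq R$ of dimension $j\le6$ has

$$\mathbb P(\text{alive},\ o_t=o,\ K\subseteq R_t)>Z(Z^{12}/d)^j\pi(o).$$

By (6), this loses at most $14/Z$. Draw $L$ from the surviving piece, obtaining a measure $\mu'\le\mu_t$. For $\dim K=j\le6$, split according to $K_0=K\cap R$ and use (12):

$$\mu'(o,K\subseteq L)\le\pi(o)\sum_{K_0\subseteq K}Z(Z^{12}/d)^{\dim K_0}(Z^3/d)^{j-\dim K_0}\le Z^{75}\lambda_j\pi(o).$$

Together with regularity, this makes the densities of $\mu'$ flat. All losses other than irregularity total $O(T/Z)\le\eta$. Keep a run of $\mathcal G_t$ with probability $\min\{1,\mu'(o,L)/\mathbb P(o,L,\mathcal G_t)\}$. □

**Proposition 4.2 (Likelihood bound).** *For $t\ge1$, the probability that $\mathcal G_{t-1}$ holds and (11) fails at time $t$ is at most $3T\eta$.*

*Proof.* Fix $j\le t$, a state $v$ at time $j-1$ with frame $M$, and a state $u$ at time $t$ reachable from $v$. Write $v_y$ for the successor of $v$ on answer $y+M$. Define

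$$f(y)=\mathbf 1[y\text{ is light for }u]\,\frac{h_j(v_y)}{h_{j-1}(v)},\qquad\hat f(q)=\mathbb E_yf(y)\chi([y,q]).$$

Since $\mathbb Ef^2\le d^{1/10}$, the list $\mathcal L_j(v,u)=\{0\ne q\in M:|\hat f(q)|>Z^{-2}\}$ has at most $Z^4d^{1/10}$ elements.

Apply Proposition 4.1 to $(v_{j-1},v_{t-1})$. The last query multiplies densities by at most $Z$. Hence

$$\mathbb P\big(\mathcal G_{t-1},\ L\text{ meets }\mathcal L_j(v_{j-1},v_t)\big)\le\eta+Z^{80}d^{1/10}\lambda_1\le2\eta.$$

For $i<t$, let $\mathcal E_i$ be the event that the steps $j=i+1,\dots,t$ use frames satisfying (10), that $L$ avoids their lists, and that at most $N$ of them are heavy for $v_t$. By (4), all the $\mathcal E_i$ hold on $\mathcal G_{t-1}$ outside an event of probability $2T\eta+1/d$.

Fix $L$, $v_i$ and $v_t=u$. The likelihood ratio of the intervening path is the product of its answer densities $\zeta$. Replace $\zeta$ by $1$ on heavy answers. On $\mathcal E_i$ the original product is at most $p^{kN}$ times the modified one. Under the null law conditioned on $u$, a modified factor has conditional expectation

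$$1+c\sum_{0\ne q\in M\cap L}\hat f(q)\le1+1/Z$$

whenever (10) and the list condition hold. Both conditions are determined before that step. Iterating,

$$\mathbb P(v_t=u,\mathcal E_i\mid v_i,L)\le2p^{kN}\pi(u\mid v_i).$$

For fixed $(v_i,L)$, the states $u$ violating (11) have null probability at most $p^{-z^2/4}$. Their contribution on $\mathcal E_i$ is thus at most $2p^{-z^2/8}$. Sum over $i$. □

## 5 The effect of one clean query

It remains to control (10). Flatness alone gives a bound much larger than $p^k$, so we need a sharper description of one query.

Define components $g^=$ on admissible subspaces recursively by

$$g(K)=\sum_{K'\subseteq K}g^=(K').$$

We use the following external result. For a function $f$ on $n\times n$ matrices over $\mathbb F_p$, let $f^{(r)}$ be the part of its Fourier expansion in the characters $\chi(\operatorname{tr}XY)$ with $\operatorname{rank}X=r$. An *$r$-restriction* is a coset of $\{Y:YU_1=0,\ Y^{\mathsf T}U_2=0\}$, where $\dim U_1+\dim U_2=r$. Suppose $f$ is $\{0,1\}$-valued and has mean at most $\varepsilon$ on every $r$-restriction. Then $\mathbb Ef\le\varepsilon$, and [12, Theorem 1.14] gives

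$$\mathbb E|f^{(r)}|^2\le p^{460r^2\ell}\varepsilon^{2-2/\ell}\tag{13}$$

for every power of two $\ell\ge4$.

**Lemma 5.1 (Small components).** *If $g$ is flat and $j\in\{1,2,3\}$, then $\sum_{\dim K=j}g^=(K)^2=O(d^{j+1/5})$.*

*Proof.* Regard $g$ as a function of $Y$. Consider an $r$-restriction with $r\le6$, and put $U=U_1+U_2$. The restriction is invariant under adding any $Y'$ with $Y'U=Y'^{\mathsf T}U=0$. The law of $A$ on it is therefore a mixture of laws conditioned only on $A|_U$. By flatness, $g$ has mean at most $Z^{75}$ there.

Apply (13) to $\mathbf 1[g>x]$ with $\varepsilon=Z^{75}/x$ and $z\le\ell<2z$. Integrating over $0<x\le p^{z^2/2}$ gives

$$(\mathbb E|g^{(r)}|^2)^{1/2}\le p^{230r^2\ell}Z^{75}\,\ell\,p^{z^2/(2\ell)}\le Z^{17000}\le d^{1/10}.\tag{14}$$

Only symmetric $X$ occur in the expansion of $g$. Write $U^\circ$ for the dot-product annihilator. Conditioning on $A|_U$ keeps the character $X$ exactly when the bilinear form $X$ vanishes on $U^\circ\times U^\circ$. This forces $\operatorname{rank}X\le2\dim U$. Also $U^\circ+\ker X=(U\cap\operatorname{im}X)^\circ$, so $U$ keeps $X$ exactly when $U\cap\operatorname{im}X$ does.

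Let $K_U=\{(a,Aa):a\in U\}$, with $\dim U\le3$. As a function of $Y$, the component $g^=(K_U)$ has Fourier coefficients $\gamma(X,U)\hat g(X)$, where

$$\sum_{U'\subseteq U}\gamma(X,U')=\mathbf 1[U\text{ keeps }X].$$

Induction on $\dim U$ shows that $\gamma=O(1)$, and that $\gamma(X,U)=0$ unless $U\subseteq\operatorname{im}X$ and $\operatorname{rank}X\le6$. Each $X$ thus contributes for only $O(1)$ spaces $U$. By Parseval and (14),

$$\sum_{\dim K=j}g^=(K)^2=\lambda_j^{-1}\sum_{\dim U=j}\mathbb E\,g^=(K_U)^2=O(d^{j+1/5}).\qquad\square$$

A *kernel* is a complex function $w$ on $V^2$. Put $w[L]=\sum_{q,q'\in L}w(q,q')$ and $\|w\|_2^2=\sum|w|^2$. Say that $w$ has *size at most $S$* if

$$|w|\le\sum_is_i\mathbf 1_{X_i\times X_i'},\qquad s_i\ge0,\quad\sum_is_i\le S,$$

where $X_i,X_i'$ are cosets of a frame $M_i$. For such a representation write $w^\sharp[L]=\sum_is_i|M_i\cap L|$. Define

$$\phi(g)=\max_M\mathbb E\,g\,|M\cap L|,\qquad\langle g,w\rangle=\lambda_2\sum_{q,q'}g^=(\operatorname{span}\{q,q'\})\,w(q,q'),$$

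where the last sum is over bases of admissible planes. Finally, for functions $f$ on $V$, let

$$(\mathcal T_yf)(r)=p\,\mathbf 1[r\perp y]\sum_{a\in\mathbb F_p}f(r+ay).$$

**Lemma 5.2 (Pulling back a clean query).** *Let $g$ be flat. Every kernel satisfies $|\langle g,w\rangle|=O(d^{-9/10}\|w\|_2)$. If $w$ and all $w_y$ have size at most $S$, then*

$$\mathbb E\,g\,w[L]=\langle g,w\rangle+O(S\phi(g)),\tag{15}$$

$$\mathbb E\,g\,\mathbb E_{y\in L}w_y[L]=\big\langle g,\mathbb E_{y\in V}\,\omega(y)\mathcal T_y^{\otimes2}w_y\big\rangle+O\big(S+S\phi(g)+\mathbb E\,g\,\mathbb E_{y\in L}w_y^\sharp[L]\big).\tag{16}$$

*Proof.* The first assertion follows from Lemma 5.1 and Cauchy–Schwarz. A coset $X$ of $M$ has $|X\cap L|\le|M\cap L|$, and $\mathbb Eg\le\phi(g)$. Summing over vectors that span admissible lines therefore gives

$$\sum_{r\in X}|g^=(\langle r\rangle)|=O(d\,\phi(g)).\tag{17}$$

In (15), dependent pairs contribute $O(S\phi(g))$. For independent pairs, expand $g$ on their span into components. The plane gives $\langle g,w\rangle$. The zero space and the lines give $O(S\phi(g))$, by fixing one vector and applying (17) to the other.

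For (16), fix $y\ne0$ in $L$. There are $O(|M_i\cap L|)$ pairs in $(X_i\times X_i')\cap L^2$ for which $q,q',y$ are dependent. The point $y=0$ has probability $1/d$ and obeys the same bound after this weighting. Dependent triples thus give the last error term.

The independent triples contribute

$$\frac{\lambda_3}{d}\sum_{q,q',y}w_y(q,q')\sum_{K\subseteq\operatorname{span}\{q,q',y\}}g^=(K),$$

summed over admissible triples. Here $\lambda_3/d=O(d^{-4})$ and $\sum_{q,q',y}|w_y(q,q')|\le Sd^4$. There are $O(1)$ positions for $K$ relative to the basis $q,q',y$, of three kinds.

If $K$ is zero or a line other than $\langle y\rangle$, the contribution is $O(S\phi(g))$, again by (17).

Suppose $y\in K$ and $\dim K=j$. The triples giving a specified $K$ have total weight $O(Sd^{3-j})$. Indeed, $y$ has $O(1)$ choices, and only $3-j$ of $q,q'$ remain free within their cosets. Cauchy–Schwarz and Lemma 5.1 bound the contribution by

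$$O(d^{-4})\,(Sd^4)^{1/2}(Sd^{3-j}d^{j+1/5})^{1/2}=O(Sd^{-2/5}).$$

The remaining spaces are the planes spanned by $r=q-ay$ and $r'=q'-a'y$. Change variables to $r,r'$ and use $\lambda_3/d=\lambda_2\kappa p^2/d^2$. We obtain the main term of (16), except that we omit those $y$ whose first $n$ coordinates lie in the span of those of $r,r'$. There are $O(d)$ such $y$ for each plane. Restoring them costs $O(Sd^{-2/5})$, by the preceding estimate with $j=2$. □

## 6 The exposed rank and the lower bound

**Proposition 6.1 (No frame exposes many stabilizers).** *For each $t$, the probability that $\mathcal G_{t-1}$ holds and (10) fails at time $t$ is at most $(T+1)\eta$. Here $\mathcal G_{-1}$ is the sure event.*

*Proof.* At each time $j$, kill the runs outside $\mathcal G_j$, and apply Proposition 4.1 with $i=0$. This loses at most $\eta$ per time beyond the failures of $\mathcal G_j$.

Let $g_{j,v}$ be the resulting flat density at $v_j=v$. Let $g^-_{j,v}\ge g_{j,v}$ be the density before the killing at time $j$. In particular $g^-_{0,v_0}=1$. Set

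$$Q=\max_j\sum_v\pi(v_j=v)\max_M\mathbb E\,g^-_{j,v}|M\cap L|^2\ \ge1.$$

Cauchy–Schwarz gives, at every time,

$$\sum_v\pi(v_j=v)\,\phi(g^-_{j,v})\le\sqrt Q.\tag{18}$$

Fix a time $t_*$ and frames $M^*(v)$ attaining $Q$. These frames take at most $p^{m_0}$ values, where $m_0=\min(m,n^2)$. We pull the test $|M^*\cap L|^2$ back to time zero, keeping it nonnegative and of bounded size.

*The tests.* For a frame $M$, fix coset representatives, with zero representing $M$. The functions

$$e_x(q)=\mathbf 1[q\in x_1+M]\,\chi([x_2,q]),\qquad x=(x_1,x_2)\in(V/M)^2,$$

form an orthogonal basis, each of squared norm $d$. A matrix $\Sigma$ defines the kernel $w(q,q')=\sum_{x,x'}\Sigma_{xx'}e_x(q)\overline{e_{x'}(q')}$. Its size is at most the entrywise norm $\|\Sigma\|_1$, and $\|w\|_2=d\|\Sigma\|_{\mathrm F}$. If $\Sigma$ is positive semidefinite, then $w[L]\ge0$.

Since $p\mathbf 1[r\perp y]=\sum_b\chi(b[y,r])$, the function $\mathcal T_ye_x$ is a sum of the $p^2$ functions $e_{(x_1-ay,x_2+by)}$, with coefficients of modulus one. The matrix $\mathcal T_y\Sigma\mathcal T_y^*$ has kernel $\mathcal T_y^{\otimes2}w$.

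Let $\Sigma_{t_*}(v,M)$ be the matrix unit at $(0,0)$ if $M=M^*(v)$, and zero otherwise. Going backwards, define

$$\Sigma^+_{j-1}(v,M)=\mathbb E_{y\in V}\big[(1-c)\Sigma_j(v_y,M)+c\,\omega(y)\mathcal T_y\Sigma_j(v_y,M)\mathcal T_y^*\big].$$

Let $P$ index the rows whose absolute sum exceeds $d^{-1/4}\|\Sigma^+_{j-1}\|_1$. Obtain $\Sigma_{j-1}(v,M)$ by setting all entries outside $P\times P$ to zero. All these matrices are positive semidefinite. Each deleted entry lies in a small row or column, so

$$|P|\le d^{1/4},\qquad\|\Sigma^+_{j-1}-\Sigma_{j-1}\|_{\mathrm F}\le d^{-1/8}\|\Sigma^+_{j-1}\|_1.\tag{19}$$

*Their size.* Call $y$ *special* for $(j,v,M)$ if $(ay,by)\in P-P$ modulo $M$ for some $(a,b)\ne(0,0)$. For other $y$, at most one of the $p^2$ terms of $\mathcal T_ye_x$ has its index in $P$. Applying $\mathcal T_y$ on both sides and restricting to $P\times P$ then does not increase the entrywise norm. For special $y$ it increases that norm by a factor of at most $p^4$.

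When $p=2$, the function $a\cdot b$ is affine on each coset of the frame queried at $v$, and constant on exactly one. Thus $\omega$ averages to one on all the other cosets. Declare the exceptional coset special as well. Since $v_y$ depends only on the coset of $y$, for every $p$ we obtain

$$\|\Sigma_{j-1}(v,M)\|_1\le\mathbb E_y\big(1+2cp^4\,\mathbf 1[y\text{ special}]\big)\|\Sigma_j(v_y,M)\|_1.$$

Special points have measure $O(d^{-1/2})$. Start the null process at any state, and let $X$ count the later steps that are special for $M^*(v_{t_*})$. Lemma 2.2 gives $\pi(X\ge r)\le p^{m_0}d^{-r/3}$. Unrolling the recursion,

$$\sum_M\|\Sigma_j(v,M)\|_1\le\mathbb E_\pi(1+2cp^4)^X\le S:=2(1+2cp^4)^{\lceil3m_0/n\rceil}.$$

Since $cm_0=\min(\alpha,c)n^2$, we have $S=O(p^{9k/10})$.

*Their expectations.* Let $w_{j,v}$ and $w^+_{j,v}$ be the sums over $M$ of the kernels of $\Sigma_j(v,M)$ and $\Sigma_j^+(v,M)$. Put

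$$\Phi_j=\sum_v\pi(v_j=v)\,\mathbb E\,g^-_{j,v}\,w_{j,v}[L].$$

Then $\Phi_{t_*}=Q$, while (15) with $g=1$ gives $\Phi_0=O(S)$.

Expand $\Phi_j$ according to the preceding state and the last query. Apply (16) to its clean part and (15) to the rest. The last error in (16), multiplied by $c$ and summed over states, is at most a constant times

$$\sum_v\pi(v_j=v)\,\mathbb E\,g^-_{j,v}\,w^\sharp_{j,v}[L]\le S\sqrt Q.$$

Equation (18) bounds the other errors too. Hence

$$\Phi_j=\sum_v\pi(v_{j-1}=v)\langle g_{j-1,v},w^+_{j-1,v}\rangle+O(S\sqrt Q).$$

By (19), $\|w^+_{j-1,v}-w_{j-1,v}\|_2=O(Sd^{7/8})$. Lemma 5.2 lets us replace $w^+$ by $w$ at cost $O(S)$. Apply (15) once more. Because $w[L]\ge0$ and $g\le g^-$, we get

$$\Phi_j\le\Phi_{j-1}+O(S\sqrt Q).$$

Thus $Q=O(TS\sqrt Q)$, and $Q=O(T^2S^2)$.

Markov's inequality bounds the failure of (10), among runs alive at the preceding time, by $Qp^{-2k}=O(T^2p^{-k/5})$. This is at most $\eta$, since $k/5\ge32\alpha cn$. Adding the auxiliary losses proves the proposition. □

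*Proof of Theorem 1.1.* Propositions 4.2 and 6.1 give $\mathbb P(\mathcal G_T)\ge1-O(T^2\eta)$. The process used in Proposition 6.1 therefore loses total mass $O(T^2\eta)$.

At a state with flat density $g$ and frame $M$, the nonconstant part of the answer density is

$$c\lambda_1\sum_{q}g(\langle q\rangle)\chi([y,q]),$$

summed over the $q\in M$ that span admissible lines. By Parseval, its mean absolute value is at most $2Z^{75}/\sqrt d\le\eta$. Consequently, replacing the next answer by a uniform one changes the law of the next state by $O(T^2\eta)$, including the killed runs. The null transition contracts total variation. Summing over the queries bounds the final distance by $O(T^3\eta)\le T^{-2}$.

If the learner outputs a frame $\widehat L$, use the spare round to query it and record whether the answer is the zero coset. This has probability at least $c\,\mathbb P(\widehat L=L)$, against $1/d$ under $\pi$. Hence $\mathbb P(\widehat L=L)\le(T^{-2}+1/d)/c$.

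Averaging over the random string and applying Lemma 2.1 proves both parts. □

## 7 Matching learners

Part (ii) below is the usual Bell-sampling approach [14], with a commuting-Pauli version for qudits; compare [15]. We include it to account for its memory.

**Proposition 7.1 (Upper bounds).** *Fix $p$ and $c$. Each of the following succeeds for every target with probability $1-o(1)$, using $O_{p,c}(n^2)$ copies.*

*(i) A Clifford learner identifies $|s\rangle$ with $O_p(n^2/c)$ bits. A difference learner identifies $L$ with $O_p(n^2/c^2)$ bits.*

*(ii) A learner using Clifford measurements on three copies, or two when $p=2$, identifies $|s\rangle$ with $O_p(n^2)$ bits.*

*Proof.* Measuring $W_q$ on $O_{p,c}(n)$ copies and keeping counters tests whether $q\in L$, with exponentially small error. It also finds the eigenvalue. It therefore suffices to produce a candidate label that lies in $L\setminus\{0\}$ with constant probability, and is uniform there. Testing $O_{p,c}(n)$ candidates and storing a basis finishes the task.

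For (i), fix $j$ with $p^j\ge(2e/c)^2$ and choose a uniform frame $M$. The standard count of frames gives

$$\mathbb P(\dim(M\cap L)=j)=\binom nj_p\frac{p^{(n-j)(n-j+1)/2}}{\prod_{i=1}^n(p^i+1)}=\Omega\big(p^{-j(j+1)/2}\big).$$

Store $H=\lceil8(n+1)/c\rceil$ outcomes. Say that a $j$-space $K\subseteq M$ *passes* if at least $cH/2$ outcomes have the same eigenvalues on $K$. A space contained in $L$ passes with probability $1-o(1)$. If $K\cap L=0$, the eigenvalues on $K$ are uniform. The probability that any such space passes is at most

$$p^{j(n+1)}(2e\,p^{-j}/c)^{cH/2}\le p^{-j(n+1)}.$$

Output a random nonzero vector of a random passing space, if there is one. It lies in $L$ with constant probability. It is then uniform, because the procedure is invariant under the symplectic maps preserving $L$. For differences, run the same procedure and tests with weight $c^2$.

For (ii), choose $(a_1,a_2,a_3)\ne0$ with $\sum a_i^2=0$ in $\mathbb F_p$. Such a triple exists by the Chevalley–Warning theorem. For $p=2$ use the pair $(1,1)$. The operators $\bigotimes_iW_{a_iq}$ commute for all $q\in V$. Measure them on two fresh blocks of copies. The ratio of the outcomes is a character $q\mapsto\chi([y,q])$ of $V$. Its expectation at $q\ne0$ is $c^{2w}\mathbf 1[q\in L]$, where $w\le3$ counts the nonzero $a_i$. Thus $y$ is uniform on $L$ with probability $c^{2w}$, and uniform on $V$ otherwise. □

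## 8 Interpretation and scope

In the chain solved in [2], noise reverses the drift of the exposed rank. Proposition 6.1 replaces that drift calculation for an arbitrary learner. A frame has only $O(n^2)$ bits, so only $O(n)$ queries can be special for it. Each enlarges the test by a factor $1+O(c)$. The exposed rank therefore stays $O(cn)$, provided the learner cannot identify a stabilizer by other means. Sections 3 and 4 show that doing so takes $\Omega(n^2/c)$ bits.

At memory $bn^2$ with $b$ large, the smallest retained weight learnable from polynomially many copies is thus $\Theta_p(1/b)$ for Clifford learners in odd dimension. For difference learners it is $\Theta_p(b^{-1/2})$. The constants have not been optimized, and we do not locate an exact threshold. At $c=1$, the theorem also shows that distinguishing a noiseless stabilizer state from the maximally mixed state needs quadratic memory or exponentially many copies in these models.

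The result bounds memory and copies, and does not exclude polynomial-time learners with more memory. It does not cover non-Clifford measurements. For qubits it also does not cover arbitrary use of individual outcomes, because their signs are not linear in the Pauli labels and the first reduction in Lemma 2.1 is unavailable. These cases remain open.
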